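# Sharp $L^2$-error estimates for elliptic equations and control constrained optimal control problems: Anisotropic meshes without angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear finite elements for Poisson-type equations with Dirichlet or Neumann conditions are considered on all simplicial meshes whose elements have prescribed anisotropic sizes. For convex polytopes in two and three dimensions and a fixed continuous size field that admits such meshes, the largest $L^2$-error is determined asymptotically up to constants. It arises from the usual interpolation estimate by inserting the square of the local aspect ratio. For a prism with a reentrant edge, singular exponent $\lambda$ and Hölder continuous data, the usual anisotropic grading with parameter $\mu\in(\lambda/2,\lambda)$ is shown to guarantee exactly the order $2-(1-\lambda)/(2-\mu)$. If the elements at distance $r$ from the edge are shortened to the length $hr^\kappa$, $0\le\kappa\le1-\mu$, then second order is guaranteed if and only if $2\kappa>1-\lambda$. The same orders hold for the variational discretization of a box constrained control problem and, under the customary assumption on the active set, for post-processed piecewise constant controls.

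**Key Words** Anisotropic finite elements, metric-based meshes, maximum angle condition, edge singularities, lower error bounds, optimal control, control constraints.

**AMS subject classification** 65N30, 65N15, 65N50, 49M25

## 1 Introduction

The subject of this paper is the discretization of the optimal control problem

$$\min\Big\{\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2:\ u_a\le u\le u_b\ \text{ a.e. in }\Omega\Big\}\tag{1.1}$$

and of its state equation. Here $\nu>0$ and $u_a<u_b$ are real numbers, and $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polytope. We write $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ for the norm and the scalar product of $L^2(D)$ and omit the index if $D=\Omega$. The function $y=Sf\in V:=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$ solves

$$a(y,v):=(\nabla y,\nabla v)+k(y,v)=(f,v)\qquad\forall v\in V.\tag{1.2}$$

The Dirichlet case (D) is $\Gamma_D=\partial\Omega$, $k=0$, and the Neumann case (N) is $\Gamma_D=\emptyset$, $k=1$. With the pointwise projection $\Pi$ onto $[u_a,u_b]$, the solution of (1.1) is characterized by

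$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi(-\bar p/\nu).\tag{1.3}$$

Two kinds of domains are treated: convex polytopes, and the prism $\Omega=G\times Z$ with $Z=(0,z_0)$. The polygon $G$ has the angle $\omega\in(\pi,2\pi)$ at the origin, and its other angles are smaller than $\pi$. By $r,\varphi$ we denote polar coordinates in $G$. For the prism we also admit a mixed case (M). There $k=0$, and $\Gamma_D$ is a union of lateral faces that contains exactly one of the two faces at the reentrant edge. Every other lateral edge at which the boundary condition changes must have an angle of at most $\pi/2$. The singular exponent is $\lambda=\pi/\omega$ in the cases (D) and (N), and $\lambda=\pi/(2\omega)$ in case (M).

The variational discretization of Hinze [15] and the post-processing of Meyer and Rösch [22] both inherit their accuracy from the $L^2$-error for (1.2). For the prism, Apel, Sirch and Winkler [3] proved that both methods are of second order on anisotropic meshes whose elements have width $hr^{1-\mu}$ and length $h$, where $\mu<\lambda$. The underlying estimate for (1.2) is from [2]; see [1] for general polyhedra. The meshes in these papers are built in layers and satisfy a maximum angle condition.

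A general purpose mesh generator, by contrast, is given only the sizes, in the form of a metric. This metric is commonly chosen to minimize the $L^2$-interpolation error [8, 21]. In the energy norm, Céa's lemma turns interpolation estimates like those of [12] into estimates for the Galerkin solution, see [16]. In this way Li [20] obtained the optimal order for particular edge-graded meshes that violate the maximum angle condition. The harm that large angles can do in the energy norm is studied in [4, 19, 23].

There is no Céa lemma for weaker norms. Kopteva [17, 18] gave two-dimensional examples in which the pointwise error is of first order although the interpolation error is of second order. She also observed computed $L^2$-rates slightly below two for a singular semilinear equation [18, Remark 2.2]. We know of no result that determines the $L^2$-accuracy guaranteed by the element sizes. We answer this question in two situations.

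First, let $\Omega$ be convex, and let the sizes be given by $hH$, where $H$ is a fixed continuous matrix field with aspect ratio $\sigma(x)$. If meshes with these sizes exist, then the largest $L^2$-error among them behaves for $h\to0$ like

$$h^2\,\big\|\sigma^2\,H\nabla^2y\,H\big\|,\tag{1.4}$$

with constants that are independent of $H$ and $y$ (Theorem 3.2). The interpolation error is bounded by the same expression without the factor $\sigma^2$. This factor cancels the whole gain of anisotropy: no such field guarantees more, up to a constant, than the isotropic field formed from its *largest* size.

Second, let $\Omega$ be the prism, let the data be Hölder continuous, and let the elements have width $hr^{1-\mu}$ and length $hr^\kappa$. For the parameters in (3.3) we find the exact worst-case order (Theorems 3.4 and 3.5). For the sizes of [3], that is $\kappa=0$, and $\lambda/2<\mu<\lambda$, it is

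$$2-\frac{1-\lambda}{2-\mu}<2,\tag{1.5}$$

although the energy error and the best $L^2$-approximation have optimal order. The loss occurs for every solution that contains the leading edge singularity, on arbitrarily small distortions of tensor product meshes. Second order holds on all meshes with the given sizes if and only if $2\kappa>1-\lambda$, and this is possible with $O(h^{-3})$ elements. Theorem 3.7 transfers these orders to problem (1.1).

The lower bounds concern the worst case. The meshes that attain them depend on the solution, and no statement is made about the typical output of a mesh generator.

The proofs rest on an explicit formula for the product of the primal and the dual error on a lattice triangulation. As a function of the lattice, this product is not a null Lagrangian, so small distortions change it by an amount comparable to its Cauchy–Schwarz bound. Error expansions and supercloseness on piecewise uniform meshes are classical [6, 7]; we need them with explicit dependence on the aspect ratio. For the upper bounds we adapt the duality argument with a slowly varying weight, which is known for isotropic meshes from Eriksson [11] and Demlow and Stevenson [9].

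Section 2 provides regularity results for the prism. Section 3 introduces the meshes, states the theorems and treats the control problem. The upper bounds are proved in Section 4. Lattice triangulations are analysed in Section 5, and the lower bounds follow in Section 6. Two examples close the paper.

Throughout, $h$ is sufficiently small, $c$ denotes positive constants independent of $h$ and of the mesh, and matrices carry the spectral norm $|\cdot|$.

## 2 Regularity results

In this section $\Omega$ is the prism and $\nabla_\perp=(\partial_1,\partial_2)$. We set $\chi_t=\chi(r/t)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

Let $\xi_n=n\pi/z_0$. Let $\phi_n$ be the normalized functions $\sin\xi_nx_3$ in case (D) and $\cos\xi_nx_3$ otherwise. The coefficients of $y=Sf=\sum y_n\phi_n$ solve

$$L_Gy_n+\xi_n^2y_n=f_n,\tag{2.1}$$

where $L_G$ is the positive definite operator $-\Delta+k$ on $G$ with the lateral boundary conditions. Testing with $y_n$ gives

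$$(1+\xi_n)\|y_n\|_{H^1(G)}+\xi_n^2\|y_n\|_G+\|L_Gy_n\|_G\le c\|f_n\|_G.\tag{2.2}$$

We use the following decomposition, see [13, Chapter 4] and [14, Section 2.4]. Let $\Psi=\chi_{r_0}r^\lambda\Theta(\varphi)$, with small $r_0$ and with $\Theta=\sin\lambda\varphi$ or $\Theta=\cos\lambda\varphi$ according to the boundary conditions. Then

$$y_n=q_n\Psi+q_n'\Psi'+v_n,\qquad |q_n|+|q_n'|+\|v_n\|_{H^2(G)}\le c\|L_Gy_n\|_G.\tag{2.3}$$

Here $\Psi'$ is the analogous function with exponent $3\lambda$, which occurs only in case (M) with $3\lambda<1$. Thus $q:=\sum q_n\phi_n\in L^2(Z)$. We call $y$ *singular* if $q\neq0$. In the cases (D) and (N) this means $y\notin H^2(\Omega)$.

**Lemma 2.1.** *Let $f\in L^2(\Omega)$ and $y=Sf$. With $M=c\|f\|$ one has*

$$\|\nabla\partial_3y\|\le M,\qquad \|\nabla_\perp y\|_{\{r<t\}}+t\|\nabla_\perp^2y\|_{\{r>t\}}\le Mt^\lambda\quad\text{for all }t>0.\tag{2.4}$$

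*Moreover, $\|y\|_{C^{0,\lambda/8}(\bar\Omega)}\le c\|f\|$ and*

$$\|\nabla_\perp^2(y-q\Psi)\|_{\{r>t\}}=o(t^{\lambda-1})\quad\text{as }t\to0.\tag{2.5}$$

*Proof.* The first bound follows from (2.2). The second one holds for each term of (2.3): for $\Psi$ and $\Psi'$ by integration, and for $v_n$ by Hölder's inequality and $H^1(G)\hookrightarrow L^{2/(1-\lambda)}(G)$. Parseval's identity gives (2.4), and (2.5) follows in the same way.

By (2.3) we have $\|y_n\|_{H^{1+\lambda/2}(G)}\le c\|f_n\|_G$. Interpolation with (2.2) yields $\|y_n\|_{H^{1+\lambda/8}(G)}\le c(1+\xi_n)^{-3/4}\|f_n\|_G$. Hence the $C^{0,\lambda/8}$-norm of $y_n\phi_n$ is at most $c(1+\xi_n)^{-5/8}\|f_n\|_G$. The sum of these numbers is at most $c\|f\|$. □

**Lemma 2.2.** *Let $f\in C^{0,\alpha}(\bar\Omega)$, $0<\alpha<1$, and $2<p<\infty$. Then $y=Sf$ satisfies, for all $t>0$,*

$$\|\partial_{33}y\|_{\{r<t\}}\le ct^{1-2/p}\|f\|_{C^{0,\alpha}},\qquad \|\nabla_\perp\partial_3y\|_{\{r<t\}}\le ct^{\lambda/2-1/p}\|f\|_{C^{0,\alpha}}\quad(t\le\operatorname{diam}G).$$

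*Proof.* Extend $f$ to a $2z_0$-periodic function of $x_3$, oddly in case (D) and evenly otherwise. Let $g_\tau$ be the heat kernel in $x_3$. A comparison of Fourier coefficients shows

$$\partial_{33}y=\int_0^\infty e^{-\tau L_G}(g_\tau''*f)\,\mathrm d\tau .$$

The operators $e^{-\tau L_G}$ are contractions in $L^p(G)$, see [24, Chapter 4]. A shift by $l$ in $x_3$ changes $f$ by at most $c|l|^{\alpha'}\|f\|_{C^{0,\alpha}}$ in $L^p(\Omega)$, where $\alpha'=\min\{\alpha,1/p\}$. Since $\int g_\tau''=0$, we get $\|g_\tau''*f\|_{L^p}\le c\tau^{-1+\alpha'/2}\|f\|_{C^{0,\alpha}}$. For $\tau\ge1$ this norm decays exponentially, as the Fourier series shows. Thus $\|\partial_{33}y\|_{L^p}\le c\|f\|_{C^{0,\alpha}}$, and Hölder's inequality gives the first estimate.

Testing (2.1) with $\xi_n^2\chi_t^2y_n$ and summing over $n$ leads to

$$\|\nabla_\perp\partial_3y\|_{\{r<t\}}^2\le\|\partial_{33}y\|_{\{r<2t\}}\big(\|f\|+ct^{-1}\|\nabla_\perp y\|_{\{r<2t\}}\big).$$

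The second estimate now follows from (2.4). □

## 3 Discretization

A mesh is a conforming partition into closed simplices. The continuous piecewise linear functions in $V$ form the space $V_h$, and $y_h=S_hf\in V_h$ is the Galerkin solution of (1.2).

**Definition 3.1.** A *size field* is a continuous field $H$ of symmetric positive definite matrices on $\bar\Omega$. Its extreme eigenvalues are $h_-\le h_+$, and $\sigma=h_+/h_-$ is its aspect ratio. The class $\mathcal M(H,\gamma)$ consists of all meshes $\mathcal T$ with

$$\operatorname{diam}\big(H(x)^{-1}T\big)\le\gamma,\qquad \big|H(x)^{-1}T\big|\ge\gamma^{-1}\qquad\forall x\in T,\ T\in\mathcal T.\tag{3.1}$$

An *$\varepsilon$-distortion* of a mesh of a polytope is its image under a homeomorphism $\Phi$ of this polytope that fixes the boundary points, is affine on each element, and satisfies $|H^{-1}(\Phi'-\mathrm{Id})H|\le\varepsilon$.

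Condition (3.1) says that the mesh is quasi-uniform in the metric $H^{-2}$. An $\varepsilon$-distortion changes every edge by a relative amount of at most $\varepsilon$ in this metric.

**Theorem 3.2.** *Let $\Omega$ be convex, consider case (D) or (N), and let $H$ be a size field. Let $f\in L^2(\Omega)$, $y=Sf$ and $\mathcal E=\|\sigma^2H\nabla^2y\,H\|$.*

*(i) For $h\le h_0(\Omega,H,\gamma)$ and every mesh in $\mathcal M(hH,\gamma)$ one has $\|y-y_h\|\le ch^2\mathcal E$.*

*(ii) Assume that $\mathcal M(hH,\gamma)\ne\emptyset$ for arbitrarily small $h$, and let $\gamma'>(d-1)\gamma$. Then*

$$\liminf_{h\to0}\ h^{-2}\sup_{\mathcal T\in\mathcal M(hH,\gamma')}\|y-y_h\|\ \ge\ c\,\mathcal E .$$

*The constants $c$ depend only on $\Omega$, $\gamma$ and $\gamma'$.*

On a box, for instance, the assumption in (ii) holds with one and the same $\gamma$ for all constant diagonal $H$. Note also that

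$$\sigma^2|H\nabla^2y\,H|\ge h_+^2|\nabla^2y|,$$

and that the right-hand side is the error density of the isotropic field $h_+\mathrm{Id}$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2 (ii) there are meshes $\mathcal T_h\in\mathcal M(hH,\gamma')$ with*

$$\liminf_{h\to0}\,(\#\mathcal T_h)^{2/d}\|y-y_h\|\ge c\,\|\nabla^2y\|_{L^{2d/(d+4)}(\Omega)},$$

*where $c$ does not depend on $H$ and $y$.*

*Proof.* By (3.1), $\#\mathcal T_h\ge ch^{-d}\int_\Omega h_+^{-d}$. Hölder's inequality gives $\|\nabla^2y\|_{L^{2d/(d+4)}}\le\|h_+^2\nabla^2y\|\,(\int_\Omega h_+^{-d})^{2/d}$. Now apply Theorem 3.2 (ii). □

For the interpolation of functions with definite Hessian, a suitable size field replaces $|\nabla^2y|$ in this norm by $|\det\nabla^2y|^{1/d}$, see [8] and [16, (27)]. The corollary shows that this improvement cannot be guaranteed for the Galerkin solution.

We turn to the prism. With $r_h=\min\{1,\max\{r,h^{1/\mu}\}\}$ we prescribe

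$$H_h=\operatorname{diag}\big(hr_h^{1-\mu},\,hr_h^{1-\mu},\,hr_h^{\kappa}\big),\tag{3.2}$$

and we always assume

$$0<\mu<\lambda,\qquad 0\le\kappa\le1-\mu,\qquad 2(\mu+\kappa)>\lambda.\tag{3.3}$$

The choice $\kappa=0$ gives the element sizes of [3], and $\kappa=1-\mu$ gives isotropic grading. The number of elements is comparable to $\int_\Omega\det H_h^{-1}$, which is $O(h^{-3})$ if and only if $\kappa<2\mu$. We set

$$\beta=1-\mu-2\kappa,\qquad s=1-\lambda-2\kappa,\qquad R(h)=\begin{cases}h^2&\text{if }s<0,\\ h^2|\ln h|^{1/2}&\text{if }s=0,\\ h^{2-s/(1+\beta)}&\text{if }s>0.\end{cases}\tag{3.4}$$

Next we construct reference meshes $\mathcal T_h^0$ with these sizes. Let $\mathcal G_i$ be the $i$-th uniform refinement of a fixed triangulation $\mathcal G_0$ of $G$, and let $U_i=2^{-i}U_0$ be the union of its triangles at the origin. With $J=\lfloor\mu^{-1}\log_2h^{-1}\rfloor$ we divide $G$ into the zones

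$$G_0=G\setminus U_0,\qquad G_j=U_{j-1}\setminus U_j\quad(0<j<J),\qquad G_J=U_{J-1}.$$

Put $n_j=\lceil\log_2h^{-1}+(1-\mu)j\rceil\ge j$ and $k_j=\lceil\log_2h^{-1}+\kappa j\rceil$. We use $\mathcal G_{n_j}$ in $G_j$ and remove the hanging nodes by bisection. Since $n_{j+1}-n_j\in\{0,1\}$, the result is shape regular. Above each vertex in $G_j$ we place nodes with spacing $2^{-k_j}z_0$; on an interface either zone may be used.

The prism is then filled by an advancing front, as in tent pitching [26]. The front starts at $G\times\{0\}$. The remaining nodes are visited in order of height, and ties are broken by a generic linear function of $(x_1,x_2)$. At each step one vertex of the front is lifted to the new node, which creates one tetrahedron above each adjacent triangle.

Such a tetrahedron has a vertical edge, and its volume is one third of the length of this edge times the area of the triangle. Its height is at most the largest node spacing of its three vertical lines. Hence $\mathcal T_h^0\in\mathcal M(H_h,\gamma)$ with $\gamma$ independent of $h$. For $\kappa=0$ this is a tensor product mesh as in [2, 3].

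**Theorem 3.4.** *Let $\Omega$ be the prism, assume (3.3), and let $f\in C^{0,\alpha}(\bar\Omega)$ and $y=Sf$. On every mesh in $\mathcal M(H_h,\gamma)$ one has*

$$h\|y-y_h\|_{H^1(\Omega)}+\inf_{v\in V_h}\|y-v\|\le ch^2\|f\|_{C^{0,\alpha}},\tag{3.5}$$

$$\|y-y_h\|\le cR(h)\|f\|_{C^{0,\alpha}}.\tag{3.6}$$

*Furthermore $\|S-S_h\|_{L^2\to L^2}\le ch$, and $\|S-S_h\|_{L^2\to L^2}\le ch^2$ if $2\kappa\ge1-\mu$.*

**Theorem 3.5.** *Let $\Omega$ be the prism, and assume (3.3) and $2\kappa\le1-\lambda$. Let $f\in C^{0,\alpha}(\bar\Omega)$ be such that $y=Sf$ is singular, and let $0<\varepsilon\le\frac12$. Then for every sufficiently small $h$ there is an $\varepsilon$-distortion of $\mathcal T_h^0$ on which*

$$\|y-y_h\|\ge cR(h).$$

*The constant depends on $f$ and $\varepsilon$. The meshes belong to $\mathcal M(H_h,\gamma_0)$ with $\gamma_0$ independent of $h$, $f$ and $\varepsilon$.*

**Remark 3.6.** The choice $\frac15<\mu<\lambda$, $\kappa=\frac12(1-\mu)$ gives second order with $O(h^{-3})$ elements on every mesh with these sizes. It is always available, because $\lambda>\frac14$. Isotropic grading has this complexity only for $\mu>\frac13$, which contradicts $\mu<\lambda$ in case (M) with $\omega\ge\frac32\pi$. So, in contrast to the convex case, anisotropic sizes remain useful at a reentrant edge even if the angles are not controlled.

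We postpone the proofs of the three theorems and apply the last two to problem (1.1). The discrete optimality system and the final approximation of the control are

$$\bar y_h=S_h\bar u_h,\quad \bar p_h=S_h(\bar y_h-y_d),\quad \bar u_h=\Pi(-Q_h\bar p_h/\nu),\qquad \tilde u_h=\Pi(-\bar p_h/\nu).$$

For the variational discretization, $Q_h$ is the identity. For the post-processing approach, $Q_h$ is the $L^2$-projection onto the piecewise constant functions. In this second case we consider only (D) and (N). We then also make an assumption of the kind used in [3, 22], namely

$$|K_1|\le ch,\tag{3.7}$$

where $K_1$ is the union of the elements on which $\bar u$ coincides with none of the functions $u_a$, $u_b$, $-\bar p/\nu$.

**Theorem 3.7.** *Let $\Omega$ be the prism, assume (3.3), and let $y_d\in C^{0,\alpha}(\bar\Omega)$. For both discretizations, under the restrictions just stated, and for all meshes in $\mathcal M(H_h,\gamma)$,*

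$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|+\|\bar u-\tilde u_h\|\le cR(h).$$

*If $2\kappa\le1-\lambda$, $\bar p$ is singular and $u_a<\bar u<u_b$ in $\bar\Omega$, then $\|\bar u-\tilde u_h\|\ge cR(h)$ on the meshes that Theorem 3.5 provides for $f=\bar y-y_d$. The constants depend on the data.*

*Proof.* By Lemma 2.1, $\bar u$ and $\bar y-y_d$ are Hölder continuous. Hence Theorem 3.4 applies to $e_y=(S-S_h)\bar u$ and $e_p=(S-S_h)(\bar y-y_d)$. Put $u^*=\Pi(-Q_h\bar p/\nu)$. We first show

$$\|S_h(\bar u-u^*)\|\le ch^2.\tag{3.8}$$

Only piecewise constant controls need to be considered. For $\|g\|=1$ we write

$$(\bar u-u^*,S_hg)=(\bar u-u^*,(S_h-S)g)+(\bar u-Q_h\bar u,Sg-Q_hSg)+(Q_h\bar u-u^*,Sg).$$

In the first two terms each factor is $O(h)$, by Theorem 3.4 and because $\bar p,\bar u,Sg\in H^1(\Omega)$. In the third term $Sg$ is bounded and $Q_h\bar u-u^*$ vanishes outside $K_1$. This term is therefore at most

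$$c\|\bar p-Q_h\bar p\|_{L^1(K_1)}\le c\|H_h\nabla\bar p\|_{L^1(K_1)}.$$

According to [3, Corollary 2.4], $r^{1-\mu}\nabla_\perp\bar p$ and $\partial_3\bar p$ are bounded for $\mu<\lambda$. So the last norm is at most $ch(|K_1|+h^{2/\mu})$, and (3.8) follows.

Let $p^*=S_h(S_hu^*-y_d)$. Adding the variational inequalities for $u^*$ and $\bar u_h$ gives

$$\nu\|\bar u_h-u^*\|^2\le(\bar p-\bar p_h,\bar u_h-u^*)=(\bar p-p^*,\bar u_h-u^*)-\|S_h(\bar u_h-u^*)\|^2.$$

Since $\bar p-p^*=e_p+S_he_y+S_h^2(\bar u-u^*)$, we obtain $\|\bar u_h-u^*\|\le cR(h)$. The upper bound follows from the Lipschitz continuity of $\Pi$ and the identities

$$\bar y-\bar y_h=e_y+S_h(\bar u-u^*)+S_h(u^*-\bar u_h),\qquad \bar p-\bar p_h=e_p+S_h(\bar y-\bar y_h).\tag{3.9}$$

For the lower bound note that $K_1=\emptyset$. By (3.5) and Lemma 2.1,

$$(Se_y,g)=a\big(e_y,(S-S_h)Sg\big)\le ch^2\|g\|.$$

Together with $\|(S-S_h)e_y\|\le ch^2$ this gives $\|S_he_y\|\le ch^2$. Moreover $\nu\|u^*-\bar u_h\|\le\|\bar p-\bar p_h\|$. Thus (3.9) implies $\|e_p\|\le c\|\bar p-\bar p_h\|+ch^2$. As $R(h)/h^2\to\infty$, Theorem 3.5 yields $\|\bar p-\bar p_h\|\ge cR(h)$.

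Let $D$ be the set on which $\tilde u_h\ne-\bar p_h/\nu$. There $|\bar p-\bar p_h|\ge c$, so that

$$\|\bar p-\bar p_h\|_D\le c\|\bar p-\bar p_h\|_{L^6}^3\le c\|\bar p-\bar p_h\|_{H^1}^3\le ch^3$$

by (3.5) and (3.9). Outside $D$ we have $\nu|\bar u-\tilde u_h|=|\bar p-\bar p_h|$. □

Data for the lower bound exist whenever $u_a<0<u_b$. Take a small nonzero multiple of $\Psi\phi_1$ as $\bar p$, and set $y_d=S(-\bar p/\nu)+\Delta\bar p-k\bar p$.

## 4 Proof of the upper bounds

Let first $H$ be any size field and $\mathcal T\in\mathcal M(H,\gamma)$. If $B_T$ is a matrix of spanning edge vectors of $T$, then $H(x)^{-1}B_T$ and its inverse are bounded for $x\in T$. Therefore $|H(x)^{-1}H(x')|\le c$ for all $x,x'$ in the patch $T^*$ of elements that meet $T$. In particular, $H(x)^{-1}T^*$ is a shape regular patch of unit size, and $h_-$, $h_+$ vary on it by bounded factors only. Also $h_+\le c$, since $\Omega$ is bounded.

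Let $I_h$ be the nodal interpolation and $J_h:V\to V_h$ the Scott–Zhang operator [25]. We set

$$\mathcal D(v)=|\nabla(v-J_hv)|+h_-^{-1}|v-J_hv|.$$

The operator $J_h$ is affine invariant. Its standard estimates and the Poincaré inequality on the scaled patch give, as in [12],

$$\|\mathcal D(v)\|_T\le c\inf_{b\in\mathbb R^d}\|h_-^{-1}H(\nabla v-b)\|_{T^*}\le c\,\|h_-^{-1}H\nabla^2v\,H\|_{T^*}.\tag{4.1}$$

For a weight $w>0$ we write $|\!|\!|v|\!|\!|_w^2=\int_\Omega w^2(|\nabla v|^2+kv^2)$.

**Lemma 4.1.** *Let $w>0$ be continuous, and assume $\max_Tw\le c_w\min_Tw$ and $\max_Tw-\min_Tw\le\eta\min_Th_-$ for all $T$. Then $e=y-y_h$ satisfies*

$$|\!|\!|e|\!|\!|_w\le c\big(\|w\mathcal D(y)\|+\eta\|y-J_hy\|+\eta\|e\|\big),$$

*where $c$ depends only on $\Omega$, $\gamma$ and $c_w$.*

*Proof.* We may replace $w$ by $I_hw$, so that $|\nabla w|\le c\eta$. Let $v=J_hy-y_h$ and $\zeta=w^2v-I_h(w^2v)$. On $T$, the function $\zeta$ is the interpolation error of the cubic polynomial $(w^2-w_T^2)v$, where $w_T=\min_Tw$. Since $|w^2-w_T^2|\le c\eta w_Th_-$, the inverse inequality gives $|\!|\!|\zeta|\!|\!|_{1/w}\le c\eta\|v\|$.

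Put $X=|\!|\!|v|\!|\!|_w$ and $Y=|\!|\!|y-J_hy|\!|\!|_w$. By Galerkin orthogonality,

$$X^2=a(v,\zeta)-a\big(y-J_hy,w^2v-\zeta\big)-2(v\nabla w,w\nabla v)\le c\eta\|v\|X+Y\big(X+c\eta\|v\|\big).$$

Thus $X\le c(Y+\eta\|v\|)$, and the triangle inequality finishes the proof. □

*Proof of Theorem 3.2 (i).* Here $h_\pm$ belong to $H$, while (4.1) and Lemma 4.1 are used for $hH$. Choose a Lipschitz function $w_0$ between $h_+^2/h_-$ and $2h_+^2/h_-$. The weight $w=hw_0$ is admissible in Lemma 4.1, with $c_w$ depending only on $\gamma$ and with $\eta=C(H,\gamma)h$.

For $z=Se$, convexity gives $\|z\|_{H^2}\le c\|e\|$, see [13, Section 3.2]. Hence $|\!|\!|z-J_hz|\!|\!|_{1/w}\le c\|e\|$ by (4.1), and

$$\|e\|^2=a(e,z-J_hz)\le c\,|\!|\!|e|\!|\!|_w\|e\|.$$

Again by (4.1), $\|w\mathcal D(y)\|+\|y-J_hy\|\le ch^2\mathcal E$. We apply Lemma 4.1 and absorb the term $\eta\|e\|$ for small $h$. □

For the rest of this section $\Omega$ is the prism and $H=H_h$. For $t=2^{-j}$, $j\ge0$, let $\Omega_t=\{t/2<r_h\le t\}$. The patches of the elements that meet $\Omega_t$ lie in $\Omega_t^*=\{t/c_*\le r_h\le c_*t\}$ with a fixed $c_*$. These sets have bounded overlap.

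**Lemma 4.2.** *If $v\in V$ satisfies (2.4) with a constant $M$, then*

$$\|\mathcal D(v)\|_{\Omega_t}\le ch\big(Mt^{\lambda-\mu}+t^\kappa\|\nabla_\perp\partial_3v\|_{\Omega_t^*}+t^{-\beta}\|\partial_{33}v\|_{\Omega_t^*}\big).$$

*Proof.* The entries of $h_-^{-1}H_h\nabla^2v\,H_h$ are $hr_h^{1-\mu}\partial_{ij}v$, $hr_h^\kappa\partial_{i3}v$ and $hr_h^{-\beta}\partial_{33}v$, where $i,j\le2$. If $t>c_*h^{1/\mu}$, then $r\ge t/c_*$ on $\Omega_t^*$, and the claim follows from (4.1) and (2.4).

Otherwise we use the first inequality of (4.1) with $b=(0,0,b_3)$, where $b_3$ is the mean of $\partial_3v$ on $T^*$. The scaled Poincaré inequality for $\partial_3v$ produces the last two terms. The remaining term is $\|\nabla_\perp v\|_{\Omega_t^*}\le cMt^\lambda\le cMht^{\lambda-\mu}$. □

For $\beta>0$ the dual solution cannot be approximated to first order in general. It is then approximated in a weighted norm that involves the radius and the weight

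$$\rho=h^{1/(1+\beta)}\ge h,\qquad w_1=h(\rho+r)^{-\beta}\le\rho.$$

**Lemma 4.3.** *Let $\beta>0$, $g\in L^2(\Omega)$ and $z=Sg$. Then $\inf_{v\in V_h}|\!|\!|z-v|\!|\!|_{1/w_1}\le c\|g\|$.*

*Proof.* Let $\|g\|=1$. Split $z=z'+z''$, where $z'$ contains the modes with $\xi_n\le1/\rho$. Both parts satisfy (2.4), and (2.2) gives

$$\rho^{-2}\|z''\|+\rho^{-1}\|\nabla z''\|+\rho\|\nabla_\perp\partial_{33}z'\|\le c.$$

By the product rule, $\tilde z=z-\chi_\rho z''$ satisfies (2.4) with $M=c$. Since $w_1\sim\rho$ for $r<2\rho$, we also have $|\!|\!|z-\tilde z|\!|\!|_{1/w_1}\le c$.

We take $v=J_h\tilde z$ and use Lemma 4.2. On $\Omega_t$ we have $h/w_1\sim(\rho+t)^\beta\le c$, so the first two terms are square summable over $t$. It remains to bound

$$\sum_t(1+\rho/t)^{2\beta}\|\partial_{33}\tilde z\|^2_{\Omega_t^*}.$$

If $\Omega_t^*$ is not contained in $\{r<\rho\}$, then $\rho/t\le c$, and these terms have a bounded sum. On the other sets $\tilde z=z'$. Choose $p<\infty$ with $1-2/p>\beta$. Hölder's inequality and the scaled Sobolev inequality on the plane sector $\{r<\rho\}$ yield

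$$\|\partial_{33}z'\|_{\Omega_t^*}\le c(t/\rho)^{1-2/p}\big(\|\partial_{33}z'\|+\rho\|\nabla_\perp\partial_{33}z'\|\big)\le c(t/\rho)^{1-2/p}.$$

These terms are therefore dominated by a convergent geometric series. □

*Proof of Theorem 3.4.* Let $\|f\|_{C^{0,\alpha}}=1$. Lemma 2.2 with $1/p=(2\mu+2\kappa-\lambda)/4$ shows that, for fixed $C$ and $t\le1$,

$$t^\kappa\|\nabla_\perp\partial_3y\|_{\{r<Ct\}}+t^{-\beta}\|\partial_{33}y\|_{\{r<Ct\}}\le ct^{\lambda-\mu+1/p}.\tag{4.2}$$

With Lemma 4.2 we conclude

$$\|\mathcal D(y)\|_{\Omega_t}\le cht^{\lambda-\mu},\qquad \|\mathcal D(y)\|\le ch,\qquad \|y-J_hy\|\le ch^2.\tag{4.3}$$

Céa's lemma gives (3.5).

If $\beta\le0$, Lemmas 2.1 and 4.2 give $\|\mathcal D(Sg)\|\le ch\|g\|$ for all $g\in L^2(\Omega)$. The Aubin–Nitsche argument yields $\|S-S_h\|_{L^2\to L^2}\le ch^2$, which contains (3.6).

Let $\beta>0$. Lemma 4.3 and $w_1\le\rho$ give $\|(S-S_h)g\|_{H^1}\le c\rho\|g\|$. Since $\beta<1$, it follows that $\|S-S_h\|_{L^2\to L^2}\le c\rho^2\le ch$.

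For $0<\theta\le1$ consider $w=\rho(1+\theta r/\rho)^{-\beta}$, so that $w_1\le w\le\theta^{-\beta}w_1$. On an element, $r$ varies by at most $\gamma\min_Th_-\le\gamma\rho$. Hence Lemma 4.1 applies with $c_w=1+\gamma$ and $\eta=\gamma\theta$. By duality and Lemma 4.3,

$$\|e\|\le c\,|\!|\!|e|\!|\!|_{w}\le c\big(\theta^{-\beta}\|w_1\mathcal D(y)\|+h^2+\theta\|e\|\big),$$

with $c$ independent of $\theta$. We fix $\theta$ so small that the last term can be absorbed. Finally, (4.3) and $\beta-(\lambda-\mu)=s$ give

$$\|w_1\mathcal D(y)\|^2\le ch^4\sum_t(\rho+t)^{-2\beta}t^{2(\lambda-\mu)}\le ch^4\sum_{\rho\le t\le1}t^{-2s}\le cR(h)^2.\qquad\square$$

## 5 Properties of lattice triangulations

Let $B=(b_1,\dots,b_d)$ be an invertible matrix and $b_1^*,\dots,b_d^*$ the dual basis. Put $b_0=-(b_1+\dots+b_d)$, $b_0^*=0$ and $b_{ij}^*=b_i^*-b_j^*$. The hyperplanes $b_{ij}^*\cdot x\in\mathbb Z$, $0\le i<j\le d$, cut $\mathbb R^d$ into the Freudenthal triangulation $\mathcal L(B)$, see [10]. The vertices of one of its simplices are reached from a lattice point by adding $b_1,\dots,b_d$ in some order. For $m\in\mathbb N$, the triangulation $\mathcal L(B/m)$ refines $\mathcal L(B)$.

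For a symmetric matrix $P$ we write $P[v,v']=v\cdot Pv'$ and $P[v]=P[v,v]$. By $\psi_P$ we denote the function $\frac12P[x]$ minus its nodal interpolant.

**Lemma 5.1.** *Let $A,P,Q$ be symmetric. On $\mathcal L(B)$ the function $\psi_P$ is periodic, and the mean value of $A\nabla\psi_P\cdot\nabla\psi_Q$ is*

$$C(B)=\frac1{12}\sum_{0\le i<j\le d}P[b_i,b_j]\;Q[b_i,b_j]\;A[b_{ij}^*].\tag{5.1}$$

*Every nodal basis function $v$ satisfies $\int A\nabla\psi_Q\cdot\nabla v=0$. If $A,P,Q\ne0$ and $A\ge0$, then $C$ does not vanish identically on any nonempty open set.*

*Proof.* We have $b_{ij}^*\cdot b_l=\delta_{il}-\delta_{jl}$ for $0\le l\le d$. Consequently

$$P=-\sum_{i<j}P[b_i,b_j]\,b_{ij}^*\otimes b_{ij}^*.$$

Indeed, both sides agree on all pairs $(b_l,b_{l'})$ with $l\ne l'$, and this suffices because $\sum b_l=0$. The interpolant of $(b_{ij}^*\cdot x)^2$ is its one-dimensional interpolant. With the 1-periodic function $\vartheta$ that equals $\tau(1-\tau)$ on $[0,1]$, we get

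$$\psi_P=\frac12\sum_{i<j}P[b_i,b_j]\,\vartheta(b_{ij}^*\cdot x).$$

The functions $\vartheta'(b_{ij}^*\cdot x)$ have mean square $\frac13$. They are mutually orthogonal, since their frequencies are nonzero multiples of nonparallel vectors. This proves (5.1).

By periodicity, $\int A\nabla\psi_Q\cdot\nabla v$ equals the integral over one period cell with $v$ replaced by the sum of its lattice translates. This sum is constant, so the integral vanishes.

For the last claim note that $n_i=(\det B)b_i^*$ is a polynomial in $B$, and hence so is $(\det B)^2C(B)$. It suffices to find one matrix, possibly singular, at which this polynomial is not zero. Choose a vector $v$ such that $P[v]Q[v]\ne0$ and the form $A$ does not vanish on $v^\perp$. Take $b_1=b_2=v$. For $d=3$ take also $b_3=\tau v'$ with $A[v\times v']\ne0$ and small $\tau>0$. Then $n_2=-n_1$ and $A[n_1]\neq0$, and the other $n_i$ vanish. Each of the pairs $(0,1)$, $(0,2)$, $(1,2)$ contributes $A[n_1](4P[v]Q[v]+O(\tau))$ to the sum, and the other pairs contribute $A[n_1]O(\tau^2)$. The value is $A[n_1](P[v]Q[v]+O(\tau))\neq0$. For $d=2$ the terms with $\tau$ are absent. □

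The next lemma is a supercloseness result. It takes effect once a uniform patch is many more than $\sigma$ elements wide.

**Lemma 5.2.** *Let $|B|,|B^{-1}|\le\Lambda$, $\sigma^{-2}\mathrm{Id}\le A\le\mathrm{Id}$ and $m\ge\sigma$. Let $K\in\mathcal L(B)$ be triangulated by $\mathcal L(B/m)$, and put $a_K(u,v)=\int_KA\nabla u\cdot\nabla v$. Then, with $c=c(\Lambda)$,*

$$\big|a_K(\psi_P,\psi_Q)-m^{-2}|K|\,C(B)\big|\le cm^{-3}|P||Q|,\tag{5.2}$$

$$|a_K(\psi_Q,v)|\le c(\sigma/m)^{1/5}m^{-1}|Q|\,a_K(v,v)^{1/2}\tag{5.3}$$

*for all continuous piecewise linear functions $v$ on $K$.*

*Proof.* We have $m^2|\psi_Q|+m|\nabla\psi_Q|\le c|Q|$ and $C(B/m)=m^{-2}C(B)$. The period cells that meet $\partial K$ have total volume $O(1/m)$. This gives (5.2).

For (5.3) we may assume that $v$ has mean zero. Let $0<\theta\le1$, and choose $\zeta\in C_0^\infty(\operatorname{int}K)$ with $0\le\zeta\le1$, $|K\cap\{\zeta\ne1\}|\le c\theta$ and $\|\zeta\|_{C^2}\le c\theta^{-2}$. Lemma 5.1 gives $a_K(\psi_Q,I_h(\zeta v))=0$. After an integration by parts,

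$$a_K(\psi_Q,v)=\int_K(1-\zeta)A\nabla\psi_Q\cdot\nabla v+a_K\big(\psi_Q,\zeta v-I_h(\zeta v)\big)+\int_K\psi_Q\operatorname{div}(vA\nabla\zeta).$$

The first term is at most $c\theta^{1/2}m^{-1}|Q|a_K(v,v)^{1/2}$. As $\nabla^2v=0$ on each element, the other two terms are at most $c\theta^{-2}m^{-2}|Q|\|v\|_{H^1(K)}$. Now use $\|v\|_{H^1(K)}\le c\sigma a_K(v,v)^{1/2}$ and choose $\theta=(\sigma/m)^{2/5}$. □

**Lemma 5.3.** *For $\Lambda\ge1$ and $0<\varepsilon\le\frac12$ there are $c_0>0$ and a power of two $m_0$ with the following property. Let $|B|,|B^{-1}|\le\Lambda$, $K\in\mathcal L(B)$, $A\ge0$ and $|A|=|P|=|Q|=1$. Then there is a homeomorphism $\Phi$ of $K$ that fixes the boundary points, is affine on the elements of $\mathcal L(B/m_0)$, and satisfies $|\Phi'-\mathrm{Id}|<\varepsilon$ and*

$$\Big|\int_KC(\Phi'B)\det\Phi'\,\mathrm dx-|K|\,C(B)\Big|\ge c_0|K|.$$

*Proof.* First fix the data and let $W(F)=C(FB)\det F$. We follow the classical characterization of null Lagrangians, see [5]. Suppose that $\int_KW(\mathrm{Id}+\phi')=|K|W(\mathrm{Id})$ for all $\phi\in C_0^\infty(\operatorname{int}K)^d$ with $|\phi'|<\varepsilon$. Then each such $\phi$ solves the Euler–Lagrange equations

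$$\sum_{j,l,n}\frac{\partial^2W}{\partial F_{ij}\partial F_{ln}}(\mathrm{Id}+\phi')\,\partial_{jn}\phi_l=0,\qquad i=1,\dots,d.$$

At one point, the first and second derivatives of $\phi$ can take any sufficiently small values. Hence $\partial^2W/\partial F_{ij}\partial F_{in}=0$ near $\mathrm{Id}$ for all $i,j,n$. So $W$ is there affine in each row of $F$, and thus a polynomial of degree at most $d$. But by (5.1), $W$ is homogeneous of degree $d+2$. It must then vanish near $\mathrm{Id}$, which contradicts Lemma 5.1.

Thus some $\phi$ changes the integral. The same holds for its nodal interpolant $\phi_I$ on $\mathcal L(2^{-l}B)$ if $l$ is large, and then also $|\phi_I'|<\varepsilon$. The extension of $\phi_I$ by zero is a contraction, so $\Phi(x)=x+\phi_I(x)$ is a homeomorphism of $K$.

If $\Phi$ is kept fixed in lattice coordinates, then the bound on $\Phi'$ and a positive lower bound for the difference persist for nearby $(B,A,P,Q)$. The set of admissible data is compact, and up to translation $\mathcal L(B)$ has $d!$ elements. A finite covering yields $c_0$ and $m_0$. □

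We return to a mesh $\mathcal T$ of $\Omega$ and fix $\Lambda$ and $\varepsilon$. A simplex $K$ is called a *block* if, after a translation, $K\in\mathcal L(mB)$ and $\mathcal T$ coincides with $\mathcal L(B)$ on $K$. In addition, a constant size field $H_K$ with smallest eigenvalue $h_K$ and aspect ratio $\sigma_K$ must be given such that

$$|H_K^{-1}B|\le\Lambda,\qquad|B^{-1}H_K|\le\Lambda,\qquad m\in m_0\mathbb N,\qquad m\ge m_0\sigma_K.$$

With the mean value $(\nabla^2v)_K$ we define

$$N_K(v)=h_K^{-1}\|H_K\nabla^2v\,H_K\|_K,\qquad O_K(v)=h_K^{-1}\big\|H_K\big(\nabla^2v-(\nabla^2v)_K\big)H_K\big\|_K,$$

and $\delta_K=(\sigma_K/m)^{1/5}$.

**Lemma 5.4.** *Let $\mathcal K$ be a set of blocks with disjoint interiors. Let $y=Sf$ belong to $H^2$ on each block, and let $z\in C_0^\infty(\Omega)$ vanish outside the blocks. Then there are two meshes $\mathcal T^\pm$, obtained from $\mathcal T$ by $\varepsilon$-distortions of the blocks with respect to $H_K$, whose Galerkin errors $e^\pm$ satisfy*

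$$\|z\|_{H^2}\big(\|e^+\|+\|e^-\|\big)\ge\sum_{K\in\mathcal K}\big(c_1N_K(y)N_K(z)-c_2E_K\big),\tag{5.4}$$

*where*

$$E_K=O_K(y)N_K(z)+\big(\delta_KN_K(z)+O_K(z)\big)\big(N_K(y)+\|\nabla e^+\|_K+\|\nabla e^-\|_K\big).$$

*The constants $c_1,c_2>0$ depend only on $\Omega$, $\Lambda$ and $\varepsilon$.*

*Proof.* Fix a block, and let $P=(\nabla^2y)_K$ and $Q=(\nabla^2z)_K$. The numbers $n_P=|K|^{1/2}h_K^{-1}|H_KPH_K|$ and $n_Q=|K|^{1/2}h_K^{-1}|H_KQH_K|$ satisfy

$$0\le N_K(y)-n_P\le O_K(y),\qquad0\le N_K(z)-n_Q\le O_K(z).\tag{5.5}$$

The substitution $x=mH_K\hat x$ turns $K$ into an element of $\mathcal L(\hat B)$, where $\hat B=H_K^{-1}B$. It turns $P$ into $m^2H_KPH_K$, likewise $Q$, and $\nabla u\cdot\nabla v$ into $(mh_K)^{-2}A\hat\nabla u\cdot\hat\nabla v$. Here $A=h_K^2H_K^{-2}$, so that $|A|=1$ and $A\ge\sigma_K^{-2}\mathrm{Id}$.

Let $\Phi$ be the map of Lemma 5.3 for the normalized data, or the identity if $P=0$ or $Q=0$. It maps each of the $m_0^d$ simplices on which it is affine onto an element of a translate of $\mathcal L(\Phi'\hat B/m_0)$. On this element the distorted mesh is the corresponding translate of $\mathcal L(\Phi'\hat B/m)$. We apply Lemma 5.2 on each of these elements, with $m/m_0$ in place of $m$, and also to the undistorted mesh.

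We label the distorted and the undistorted mesh of $K$ by $+$ and $-$ according to the sign of the difference in Lemma 5.3. Scaling back, we obtain

$$(\nabla\psi_P^+,\nabla\psi_Q^+)_K-(\nabla\psi_P^-,\nabla\psi_Q^-)_K\ge(c_0-c\delta_K)\,n_Pn_Q,\tag{5.6}$$

$$|(\nabla\psi_Q^\pm,\nabla v)_K|\le c\delta_Kn_Q\|\nabla v\|_K\tag{5.7}$$

for all continuous piecewise linear $v$ on the respective mesh. Doing this in every block defines $\mathcal T^\pm$. These meshes are conforming because the block boundaries are fixed.

On either mesh we write, in $K$,

$$z-I_hz=\psi_Q+r_z,\qquad e=\psi_P+r_y+v,\qquad v=I_hy-y_h.$$

The functions $r_y$ and $r_z$ are the interpolation errors of $y-\frac12P[x]$ and $z-\frac12Q[x]$. The standard interpolation estimate in the scaled coordinates gives

$$\|\nabla r_y\|_K\le cO_K(y),\quad\|\nabla r_z\|_K\le cO_K(z),\quad\|\nabla\psi_Q\|_K\le cn_Q,\quad\|\nabla v\|_K\le\|\nabla e\|_K+cN_K(y).$$

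With (5.7) it follows that

$$\big|(\nabla e,\nabla(z-I_hz))_K-(\nabla\psi_P,\nabla\psi_Q)_K\big|=\big|(\nabla(r_y+v),\nabla\psi_Q)_K+(\nabla e,\nabla r_z)_K\big|\le cE_K.$$

The function $z-I_hz$ vanishes outside the blocks, and Galerkin orthogonality gives

$$\Big|\sum_K(\nabla e,\nabla(z-I_hz))_K\Big|=|(e,-\Delta z+kI_hz)|\le c\|e\|\|z\|_{H^2}.$$

Summing (5.6) over the blocks and using (5.5), we arrive at (5.4). □

## 6 Proof of the lower bounds

*Proof of Theorem 3.2 (ii).* Denote the lower limit by $L$ and fix $z\in C_0^\infty(\Omega)$. Take a mesh $\mathcal K\in\mathcal M(\bar hH,\gamma)$ with small $\bar h$ and number its vertices. An element $K$ with the ordered vertices $x^0,\dots,x^d$ belongs to $x^0+\mathcal L(B_K)$, where $B_K$ has the columns $x^i-x^{i-1}$.

For $h\ll\bar h$ let $m$ be the multiple of $m_0$ nearest to $\bar h/h$, and subdivide each $K$ by $x^0+\mathcal L(B_K/m)$. The cutting planes are level sets of sums of consecutive barycentric coordinates. So the subdivision of a face depends only on the order of its vertices, and the refined mesh is conforming. For small $h$, each $K$ is a block with $H_K=hH(x^0)$ and $\Lambda=\Lambda(\gamma)$.

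All simplices of $\mathcal L(B_K)$ have the volume of $K$. Their edge vectors are edge vectors of $K$, except for $b_1+b_3$ when $d=3$. Moreover $mh/\bar h\to1$, and $H$ is uniformly continuous. Hence the meshes $\mathcal T^\pm$ of Lemma 5.4 belong to $\mathcal M(hH,\gamma')$ if $\varepsilon=\varepsilon(\gamma,\gamma')$, $\bar h$ and $h/\bar h$ are small.

By the Cauchy–Schwarz inequality,

$$\sum_KN_K(y)N_K(z)\ge ch^2\int_\Omega h_-^{-2}|H\nabla^2y\,H|\,|H\nabla^2z\,H|.$$

Céa's lemma and (4.1) give $\|\nabla e^\pm\|\le Ch$, where $C$ may depend on $H$, $y$ and $z$, but not on $\bar h$. Since $\delta_K\to0$ as $h\to0$,

$$\limsup_{h\to0}h^{-2}\sum_KE_K\le C\Big(\sum_K\|\nabla^2y-(\nabla^2y)_K\|_K^2+\|\nabla^2z-(\nabla^2z)_K\|_K^2\Big)^{1/2}.$$

The right-hand side tends to zero with $\bar h$. Thus (5.4) implies

$$L\|z\|_{H^2}\ge c\int_\Omega h_-^{-2}|H\nabla^2y\,H|\,|H\nabla^2z\,H|\qquad\forall z\in C_0^\infty(\Omega),$$

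with $c=c(\Omega,\gamma,\gamma')$. We insert $z=\tau^{-2}g\cos(\tau x_i)$ with $g\in C_0^\infty(\Omega)$ and let $\tau\to\infty$. As $|\cos\tau x_i|$ converges weakly to $2/\pi$, we obtain

$$L\|g\|\ge c\int_\Omega h_-^{-2}|H\nabla^2y\,H|\,(H^2)_{ii}\,|g|.$$

Finally we sum over $i$, use $\operatorname{tr}H^2\ge h_+^2$, and take the supremum over $\|g\|=1$. □

*Proof of Theorem 3.5.* Now $s\ge0$, and hence $\beta>0$. Let $\theta>0$ be a small parameter, and let $\mathcal I$ be the set of the numbers $t=2^{-j}$ with

$$2\theta^{-6}\rho\le t\le t_0,$$

where $t_0=t_0(\theta)$ is small and independent of $h$. Until $\theta$ is fixed, the constants $c$ do not depend on it.

*Step 1: The blocks.* Fix a triangle $\tau_0$ of some $\mathcal G_{i_0}$ that lies in the interior of a triangle of $\mathcal G_0$ and in the interior of $U_0\setminus U_1$. For $t=2^{-j}\in\mathcal I$, the triangle $t\tau_0$ belongs to $\mathcal G_{i_0+j}$ and lies inside the zone $G_{j+1}$. For small $h$ it is not affected by the bisections. The tubes $W_t=t\tau_0\times Z$ are disjoint.

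Order the vertices of each small triangle in $t\tau_0$ opposite to the order in which they are lifted. Because this order comes from a linear function, the two steps between them are $b_1,b_2$ or $b_2,b_1$, with the same vectors $b_1,b_2$ for all these triangles. The front inserts the vertical step $b_3$ of length $2^{-k_{j+1}}z_0$ at each of the three possible positions. Thus $\mathcal T_h^0$ coincides on $W_t$ with $\mathcal L(B)$, $B=(b_1,b_2,b_3)$, if the origin is moved to a bottom corner of $W_t$.

Let $H_K=\operatorname{diag}(ht^{1-\mu},ht^{1-\mu},ht^\kappa)$, and let $m$ be the largest power of two with $mht^\kappa\le\theta t$. For $\theta\le2^{-i_0}$ we have $m\le2^{n_{j+1}-i_0-j}$ and $m\le2^{k_{j+1}}$. So $W_t$ is tiled by a set $\mathcal K_t$ of elements of $\mathcal L(mB)$, whose diameters are at most $c\theta t$. Moreover,

$$\sigma_K/m\le2\theta^{-1}(\rho/t)^{1+\beta}\le\theta^5.$$

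For $\theta^5\le1/m_0$ these elements are therefore blocks with $\delta_K\le\theta$, and $\Lambda$ is independent of $\theta$, $t$ and $h$.

On $W_t$ the fields $H_K$ and $H_h$ are comparable. We apply Lemma 5.4 with a fixed fraction of $\varepsilon$. Then $\mathcal T^\pm$ are $\varepsilon$-distortions of $\mathcal T_h^0$ and lie in a fixed class $\mathcal M(H_h,\gamma_0)$.

*Step 2: The test function.* Choose $0\ne\zeta\in C_0^\infty(\operatorname{int}\tau_0)$ and $g\in C_0^\infty(Z)$ with $\int_Z|qg|>0$. Set

$$z_t=t\,\zeta(x_1/t,x_2/t)\,g(x_3)\cos(x_3/t),\qquad z=\sum_{t\in\mathcal I}t^{-s}z_t,\qquad\Sigma^2=\sum_{t\in\mathcal I}t^{-2s}.$$

Since $|\nabla^lz_t|\le ct^{1-l}$ for $l\le3$, we have $\|z\|_{H^2}\le c\Sigma$. Let $N_t$ and $O_t$ denote the $\ell^2$-sums of $N_K$ and $O_K$ over $\mathcal K_t$. Then

$$N_t(z_t)\le cht^{-\beta},\qquad O_t(z_t)\le c\theta ht^{-\beta}.\tag{6.1}$$

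*Step 3: The solution on the tubes.* By (2.5) and (4.2),

$$\big\|h_K^{-1}H_K\nabla^2y\,H_K-ht^{1-\mu}q\,\nabla^2\Psi\big\|_{W_t}=o(1)\,ht^{\lambda-\mu}\qquad(t\to0),$$

uniformly in $h$. Here $\Psi$ is regarded as a function on $\Omega$, and $|\nabla^2\Psi|=\lambda(1-\lambda)r^{\lambda-2}$ near the edge.

Choose a smooth $\tilde q$ with $\|q-\tilde q\|_Z\le\theta$. Replacing $q$ by $\tilde q$ changes the second function by at most $c\theta ht^{\lambda-\mu}$ in $L^2(W_t)$. By the Poincaré inequality on the convex blocks, $ht^{1-\mu}\tilde q\,\nabla^2\Psi$ differs from its block means by at most $c\theta ht^{\lambda-\mu}(\|\tilde q\|_Z+t\|\tilde q'\|_Z)$. If $t_0(\theta)$ is small enough, we therefore have

$$N_t(y)\le cht^{\lambda-\mu},\qquad O_t(y)\le c\theta ht^{\lambda-\mu}.\tag{6.2}$$

Next, $\partial_{33}z_t=-t^{-1}\zeta g\cos(x_3/t)+O(1)$. Using (2.5) once more, we find

$$\lim_{t\to0}t^{1-\lambda}\int_{W_t}|\nabla_\perp^2y|\,|\partial_{33}z_t|=\frac2\pi\lambda(1-\lambda)\int_{\tau_0}r^{\lambda-2}|\zeta|\int_Z|qg|>0.$$

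Consequently, for $t\le t_0$,

$$\sum_{K\in\mathcal K_t}N_K(y)N_K(z_t)\ge h^2t^{1-\mu-\beta}\int_{W_t}|\nabla_\perp^2y|\,|\partial_{33}z_t|\ge c_3h^2t^{-s},\tag{6.3}$$

where $c_3>0$ does not depend on $\theta$.

*Step 4: A local energy estimate.* We apply Lemma 4.1 on $\mathcal T^\pm$ with $w=t^2/(t+r)$, $\eta=\gamma_0$ and $c_w=1+\gamma_0$. From (4.3) and $0<\lambda-\mu<1$ we get $\|w\mathcal D(y)\|\le cht^{1+\lambda-\mu}$. Since $t\ge\rho$ and $s\ge0$, also $h^2\le ht^{1+\beta}\le ht^{1+\lambda-\mu}$. As $w\sim t$ on $W_t$, it follows that

$$\|\nabla e^\pm\|_{W_t}\le c\big(ht^{\lambda-\mu}+t^{-1}\|e^\pm\|\big).\tag{6.4}$$

*Step 5: Conclusion.* Let $X=\|e^+\|+\|e^-\|$. Inserting (6.1)–(6.4) into (5.4) gives

$$c\Sigma X\ge(c_1c_3-c\theta)h^2\Sigma^2-c\theta X\sum_{t\in\mathcal I}t^{-s}(\rho/t)^{1+\beta}.$$

By the Cauchy–Schwarz inequality, the last sum is at most $c\Sigma$. We now fix $\theta$ so small that $c\theta\le c_1c_3/2$, and obtain $X\ge ch^2\Sigma$.

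For small $h$ we have $\Sigma\ge c\rho^{-s}$ if $s>0$, and $\Sigma\ge c|\ln h|^{1/2}$ if $s=0$. Hence the error is at least $cR(h)$ on one of the meshes $\mathcal T^\pm$. □

## 7 Examples

The first example shows the origin of the factor $\sigma^2$. Let $d=2$ and $h_1\ll h_2$, and consider the lattice with $b_1=(h_1,\tau h_2)$ and $b_2=(0,-h_2)$. Its triangles are right-angled for $\tau=0$ and isosceles for $\tau=\frac12$. For all $\tau\in[0,1]$ they have width $h_1$ and length $h_2$.

Take $x_1^2/2$ as the primal function and $x_2^2/2$ as the dual function. With $A=\mathrm{Id}$, formula (5.1) reduces to

$$C(B)=-\tfrac1{12}\,\tau(1-\tau)\,h_2^2.$$

The primal function is interpolated with an error of at most $h_1^2/8$. Its coupling with the dual function, however, is of size $h_2^2$ for every fixed $\tau\in(0,1)$, no matter how small $h_1$ is.

The second example lists the worst-case orders for three prisms. The values in Table 1 are evaluations of (3.4), not results of numerical experiments. The second row uses the angle and the grading parameter of the test in [3], where second order was observed.

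| case | $\omega$ | $\lambda$ | $\mu$ | worst-case order for $\kappa=0$ | second order on all meshes with $O(h^{-3})$ elements |
|---|---|---|---|---|---|
| (D), (N) | $3\pi/2$ | $2/3$ | $0.50$ | $1.78$ | $1/6<\kappa\le0.50$ |
| (D), (N) | $11\pi/6$ | $6/11$ | $0.54$ | $1.69$ | $5/22<\kappa\le0.46$ |
| (M) | $3\pi/2$ | $1/3$ | $0.30$ | $1.61$ | $1/3<\kappa<0.60$ |

Table 1: Orders of the $L^2$-error guaranteed by the sizes (3.2) for Hölder continuous data.
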